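# Support Vector Proliferation in Transformation Models: Lower Bounds for Every Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The MINLIP method of Van Belle et al. (2011) fits a monotone transformation model by a convex program with $n-1$ constraints, one for each pair of consecutive outcomes. The fitted transformation can bend only where a constraint is slack. This paper shows, for uncensored outcomes without ties, that noise leaves very few constraints slack, whatever kernel, convex penalty and convex loss are used.

When the outcomes are ranks and the objective is even, the number of rankings whose solution is determined by $a$ constraints is at most Cover's number of linearly inducible orderings in dimension $a$. This bound is attained. When the outcomes are conditionally independent with bounded Fisher information on an interval, with high probability only $O(n^{1/3}\log^{2/3}n)$ constraints in that interval can be deleted without changing the solution. The exponent $1/3$ is optimal. Under such noise the program therefore cannot estimate a smooth, strictly curved transformation at a rate better than $n^{-1/3}\log^{-2/3}n$.

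We also identify two cases where the fit does not bend at all. With a universal kernel, bounded outcomes and suitable regularization, it is exactly linear on compact intervals where the outcome is noisy. With noiseless Gaussian data in dimension $d>n$, MINLIP equals least squares interpolation above an explicit sharp threshold for $d/n$.

**Keywords:** transformation models, ranking, support vectors, isotonic regression, lower bounds

## 1. Introduction

A transformation model writes an outcome as $Y=h(u(X)+\xi)$, with a utility $u$, an unknown increasing function $h$ and noise $\xi$. Van Belle et al. (2011) observed that a Lipschitz condition on $h$ needs to be checked only between consecutive outcomes. Their method, MINLIP, thus uses $n-1$ constraints instead of order $n^2$, and leaves the shape of $h$ to the data.

Two improvements suggest themselves. One might hope that, as for a support vector machine (SVM), a small part of the constraints determines the solution. One might also hope that a good kernel, penalty or loss makes the program recover $h$ accurately. These hopes are linked, because the fitted transformation has the same slope across every tight constraint.

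We give limits on both. The main bounds use only two properties of the objective: it is convex, and it does not depend on the outcomes. They require no assumption on the dimension, the covariates or the spectrum of the kernel. Table 1 gives an overview.

| Outcomes | Objective | Conclusion | Statement |
|---|---|---|---|
| Ranks | any even convex | exact extremal count of rankings needing few constraints | Theorem 1 |
| Bounded Fisher information on an interval | any convex | $O(n^{1/3}\log^{2/3}n)$ redundant constraints there, sharp up to a factor $\log n$ | Theorem 2, Proposition 1 |
| Noisy and bounded | agnostic MINLIP, bounded kernel and regularization constant | the fit is exactly linear on a fixed fraction of the sample | Theorem 3 |
| Noiseless, Gaussian covariates | realizable linear MINLIP | sharp threshold for equality with least squares | Theorem 4 |

Table 1: Overview of the results.

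For classification, the event that every constraint is active is called support vector proliferation. It was studied by Muthukumar et al. (2021) and Hsu et al. (2021), and extended to several classes and to structured kernels by Wang et al. (2021) and Kaushik et al. (2023). These results need a high effective dimension. For isotropic Gaussian features the threshold is $d=2n\log n$ (Ardeshir et al., 2021). For a fixed distribution and a universal kernel, Steinwart (2003) bounds the fraction of support vectors from below in terms of the noise. Here that fraction tends to one on the noisy interval, for every kernel and every fixed noise level.

Section 2 fixes the terminology. Section 3 proves the counting lemma on which the general bounds rest, and Section 4 applies it to noisy outcomes. Section 5 treats exact linearity. The remaining proofs are in the appendices.

## 2. Transformation Models and Their Constraints

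Outcomes are distinct and uncensored, and the subscript $(i)$ sorts the observations by outcome. In a transformation model, $h$ is strictly increasing with inverse $g$, and $\xi$ is independent of $X$. Logarithms are natural. "With high probability" means with probability tending to one as $n\to\infty$.

**Definition 1 (Program)** *An objective is a convex, lower semicontinuous function $J:\mathbb R^n\to[0,\infty]$ that may depend on the covariates but not on the outcomes. Its program is*

$$\min_z J(z)\quad\text{s.t.}\quad z_{(i+1)}-z_{(i)}\ge Y_{(i+1)}-Y_{(i)},\qquad i=1,\dots,n-1.\tag{1}$$

*If a finite minimum is attained, the solution $\hat z$ is the minimizer of least Euclidean norm.*

Write $z\prec z'$ if $(J(z),\|z\|)$ is lexicographically smaller than $(J(z'),\|z'\|)$. Then $\hat z\prec z$ for every other feasible $z$. The same convention defines the solution for other sets of linear constraints.

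Let $\mathbf\Phi$ have the feature vectors $\varphi(X_i)$ as its rows. The realizable and the agnostic MINLIP correspond to

$$J(z)=\min\{\tfrac12\|w\|^2:\mathbf\Phi w=z\},\tag{2}$$

$$J(z)=\min\{\tfrac12\|w\|^2+\gamma\|\varepsilon\|_1:\mathbf\Phi w+\varepsilon=z\}.\tag{3}$$

The sparse version uses $\|w\|_1$ as the penalty in (3). All three objectives are even, that is, $J(-z)=J(z)$.

The *fitted transformation* $\hat h$ interpolates the points $(\hat z_i,Y_i)$ linearly and is constant beyond them. It is 1-Lipschitz and has slope exactly one across each tight constraint.

**Definition 2 (Jumps and Redundancy)** *A constraint lies in an interval $T$ if both of its outcomes do. It is a jump if it is strict at $\hat z$. The redundancy $N(T)$ is the largest number of constraints in $T$ that can be deleted together without changing the solution. We put $N(T)=0$ if there is no solution, and $N=N(\mathbb R)$.*

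**Lemma 1** *The number of jumps in $T$ is at most $N(T)$.*

**Proof** Suppose $z\ne\hat z$ satisfies the tight constraints and $\hat z\prec z$ fails. Points of the segment from $\hat z$ to $z$ that are close to $\hat z$ satisfy all the constraints. By convexity of $J$ and strict convexity of $\|\cdot\|^2$, they precede $\hat z$. This is a contradiction, so any set of jumps can be deleted. ■

For (2) and (3) there are Lagrange multipliers $\alpha_i\ge0$, which vanish at jumps. With $\alpha_0=\alpha_n=0$, the optimality conditions give

$$\hat w=\mathbf\Phi^T\beta,\qquad \beta_{(i)}=\alpha_{i-1}-\alpha_i,\qquad \alpha_i=\sum_{j>i}\beta_{(j)}.\tag{4}$$

For (3) one also has $|\beta_i|\le\gamma$, and $\beta_i=\gamma\operatorname{sign}\varepsilon_i$ whenever $\varepsilon_i\neq0$.

## 3. Counting Rankings That Need Few Constraints

To each ranking we attach a polynomial whose degree is the number of constraints that the ranking needs. Convexity makes these polynomials linearly independent, so few of them can have low degree.

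### 3.1 The Counting Lemma

Fix an objective $J$, disjoint groups $S_1,\dots,S_R\subseteq\{1,\dots,n\}$ and numbers $\delta_j>0$. An *arrangement* $\sigma$ is a choice of a linear order on each group. Its program $P_\sigma$ minimizes $J$ subject to

$$z_j-z_i\ge\delta_j\quad\text{whenever $i$ immediately precedes $j$ in a group.}$$

Let $\Sigma_a$ be the set of arrangements for which $P_\sigma$ has a solution $z_\sigma$ that remains the solution when some set of at most $a$ constraints is kept. Define $c_0,c_1,\dots$ by

$$\sum_m c_mx^m=\prod_{r=1}^R\prod_{i=1}^{|S_r|}\bigl(1+(i-1)x\bigr).$$

**Lemma 2 (Counting)**

1. *One has $|\Sigma_a|\le c_0+\dots+c_a$.*
2. *If one group contains all $n\ge2$ indices, all $\delta_j=1$ and $J$ is even, then*
$$|\Sigma_a|\le Q(n,a):=2(c_{a-1}+c_{a-3}+\cdots).$$

**Proof** For $i,j$ in one group, let $s_{ij}(\pi)=1$ if $i$ precedes $j$ in the arrangement $\pi$, and $s_{ij}(\pi)=-1$ otherwise. For $\sigma\in\Sigma_a$ choose a set of kept constraints and put

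$$f_\sigma=\prod_{(i,j)\text{ kept}}\frac{1+s_{ij}}2 .$$

This polynomial has degree at most $a$, and $f_\sigma(\sigma)=1$.

Suppose that $\pi\in\Sigma_a$, $\pi\ne\sigma$ and $f_\sigma(\pi)\neq0$. For a kept pair $(i,j)$, the index $i$ precedes $j$ in $\pi$. If $l$ is the immediate predecessor of $j$ in $\pi$, then

$$(z_\pi)_j-(z_\pi)_i\ge(z_\pi)_j-(z_\pi)_l\ge\delta_j .$$

So $z_\pi$ satisfies the kept constraints of $\sigma$. It differs from $z_\sigma$, since the two vectors order some group differently. Hence

$$f_\sigma(\pi)\ne0\ \text{ and }\ \pi\ne\sigma\quad\Longrightarrow\quad z_\sigma\prec z_\pi.\tag{5}$$

When $\Sigma_a$ is listed compatibly with $\prec$, the matrix $(f_\sigma(\pi))$ is triangular with unit diagonal. The functions $f_\sigma$ are therefore linearly independent.

Next we bound the dimension of the space containing them. As $s_{ji}=-s_{ij}$, only variables with $i<j$ are needed. They satisfy $s_{ij}^2=1$ and, for $i<l<j$ in one group,

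$$s_{ij}s_{lj}=1+s_{il}s_{lj}-s_{il}s_{ij},$$

as one checks on the six orders of $i,l,j$. Applied to a monomial, either identity lowers the sum of the second indices. It does not raise the degree, and it preserves the parity of the degree. Repeated application ends with monomials in which each $j$ occurs at most once as a second index. There are $c_m$ such monomials of degree $m$, which proves item 1.

For item 2, let $\bar\sigma$ be the reversal of $\sigma$. Then $z_{\bar\sigma}=-z_\sigma$, so $\Sigma_a$ is closed under reversal. The vectors $z_\sigma$ and $z_{\bar\sigma}$ have the same objective value and norm, so (5) gives $f_\sigma(\bar\sigma)=0$. Choose one member of each pair $\{\sigma,\bar\sigma\}$ and consider

$$\pi\mapsto f_\sigma(\pi)-(-1)^af_\sigma(\bar\pi).$$

By (5), these functions are again triangular with unit diagonal on the chosen members. Reversal negates every variable, so they contain only monomials of degrees $a-1,a-3,\dots$. The reduction above gives $|\Sigma_a|/2\le c_{a-1}+c_{a-3}+\cdots$. ■

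Item 1 has a probabilistic form. Let $n'=\sum_r|S_r|$, and let $C=\sum_r\sum_{i\le|S_r|}B_{r,i}$, where the $B_{r,i}$ are independent Bernoulli variables with means $1/i$. Then $P(C=n'-m)=c_m/\prod_r|S_r|!$. For a uniformly random arrangement this gives

$$P(\sigma\in\Sigma_{n'-k})\le P(C\ge k),\qquad E\,2^C=\prod_r(|S_r|+1).\tag{6}$$

### 3.2 Ranks as Outcomes

When the outcomes are the ranks $1,\dots,n$, program (1) is $P_\sigma$ with one group and $\delta_j=1$. With objective (2) it is also the hard margin ranking SVM.

**Theorem 1 (Ranks)** *Let the outcomes be a permutation of $1,\dots,n$.*

1. *For every even objective and $1\le a\le n-2$, at most $Q(n,a)$ permutations have $N\ge n-1-a$. Equality holds for (2) with the linear kernel and almost every $X_1,\dots,X_n\in\mathbb R^a$.*
2. *For every objective and a uniformly random permutation, $E\,N\le\log n$. The supremum of $E\,N$ over objectives is $(1+o(1))\log n$.*

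**Proof** The bound in item 1 is Lemma 2. Cover (1967) proved that linear functions induce exactly $Q(n,a)$ orderings of $n$ generic points of $\mathbb R^a$. After scaling $w$, each of these orderings is feasible. For generic points, no $a+1$ differences of consecutive points lie on an affine hyperplane. At most $a$ constraints are then tight, and Lemma 1 gives equality.

By (6), $P(N\ge k)\le P(C\ge k+1)$ for $k\geq1$. Thus $E\,N\le\sum_{i=2}^n1/i\le\log n$. For the converse, fix $\eta\in(0,1)$ and take the linear example with $k=\lfloor(1-\eta)\log n\rfloor$ and $a=n-1-k$. The parity of $C$ is uniform, so

$$P(N\ge k)=2P(C\in\{k+2,k+4,\dots\})\ge1-2P(C\le k).$$

This tends to one by Chebyshev's inequality. ■

### 3.3 Comparison with Other Results

The variable $C$ is classical. For one group it has the law of the number of pieces in the isotonic regression of continuous i.i.d. noise (Sparre Andersen, 1954). Kabluchko (2023) gives an exact count for projections of a fixed generic point onto the chambers of a hyperplane arrangement. That count does not apply to (1), where each chamber is shifted by its own vector. For example, $J(z)=\|z\|^2$ gives no jumps for any ranking.

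Two ingredients of Lemma 2 are known. The dimension count is the braid arrangement case of Varchenko and Gelfand (1987). The triangular argument follows the algebraic proof of Sauer's bound for teaching complexity (Samei et al., 2014). What is added here is their combination for convex programs, the sharp form for even objectives, and the extension to real-valued noisy outcomes below.

## 4. Noisy Outcomes

For real-valued outcomes the gaps in (1) are random, and the ranking is far from uniform. Both difficulties disappear on short intervals if each gap is attached to the observation above it.

### 4.1 A Bound for Every Objective

**Theorem 2 (Redundancy under Noise)** *Fix the covariates and a compact interval $T$. Let the $Y_i$ be independent, with densities $p_i$ whose square roots are absolutely continuous on $T$. Put $\ell=\log(n+1)$, and assume that the total Fisher information*

$$\mathcal I=4|T|^2\sum_{i=1}^n\int_T\bigl((\sqrt{p_i})'\bigr)^2$$

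*is finite. For any $M$ objectives and any $\eta\in(0,1)$, with probability at least $1-\eta$ all $M$ programs satisfy*

$$N(T)\le2\left(\mathcal I^{1/3}\ell^{2/3}+\ell+\log\frac M{\eta^2}\right).\tag{7}$$

The term $\log M$ allows the kernel and the regularization constant to be selected from a large grid after the outcomes have been seen.

**Proof** Divide $T$ into $R$ cells of length $L=|T|/R$. Let $q_i$ equal $p_i$ outside $T$, and the average of $p_i$ on each cell. Let $P$ and $P_0$ be the product laws with densities $p_i$ and $q_i$. We first work under $P_0$.

For $Y_j\in T$, let $\delta_j$ be the distance from $Y_j$ to the next lower outcome in its cell, or to the left end of the cell if there is none. Condition on the outcomes outside $T$, on the sets $S_r$ of indices in each cell, and on all the $\delta_j$.

The arrangement $\sigma$ within the cells is then uniform. Indeed, the outcomes in a cell are uniform on a cube. For each order, the map from these outcomes to $(\delta_j)$ preserves volume and has the same image $\{\delta>0:\sum_j\delta_j<L\}$.

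The constraints within cells are those of $P_\sigma$. We absorb the other constraints into the objective. Call each nonempty $S_r$ a block, and let each index with outcome outside $T$ form its own block. The largest outcome $y_S$ of a block $S$ does not depend on $\sigma$. Let $b_j$ be $\delta_j$ plus the left end of the cell of $j$, with $b_j=Y_j$ outside $T$. For consecutive blocks $S,S'$ impose

$$z_j-z_i\ge b_j-y_S\qquad\text{for all }i\in S,\ j\in S'.\tag{8}$$

These inequalities do not depend on $\sigma$. They follow from (1), because $Y_j\ge b_j$ and $Y_i\le y_S$. They also include the constraint of (1) that joins $S$ to $S'$. If $J$ is set to infinity where (8) fails, program (1) therefore becomes $P_\sigma$ for a fixed objective.

Suppose that $k\ge1$ constraints in $T$ can be deleted from (1). Delete from $P_\sigma$ those of them that lie within cells. The resulting feasible set lies between the original set and the relaxed one, so the solution is unchanged. At most $n'-k$ constraints of $P_\sigma$ remain, and thus $\sigma\in\Sigma_{n'-k}$. By (6), Markov's inequality and a union bound,

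$$P_0\bigl(\max N(T)\ge k\bigr)\le M(n+1)^R2^{-k}\qquad\text{for all real }k>0,\tag{9}$$

where the maximum is over the $M$ objectives.

It remains to return to $P$. On a cell where $p_i$ has average $\bar p>0$, the Cauchy–Schwarz inequality bounds the oscillation of $p_i$ by

$$\int|p_i'|\le2(L\bar p)^{1/2}\Bigl(\int\bigl((\sqrt{p_i})'\bigr)^2\Bigr)^{1/2}.$$

A variance is at most a quarter of the squared oscillation. On that cell we therefore have $\int(p_i-\bar p)^2/\bar p\le L^2\int((\sqrt{p_i})')^2$. Summing over cells and multiplying over $i$ gives

$$E_0(dP/dP_0)^2\le\exp\bigl(\mathcal I/(4R^2)\bigr).$$

By Cauchy–Schwarz and (9),

$$P\bigl(\max N(T)\ge k\bigr)^2\le M\,2^{-k}\exp\Bigl(R\ell+\frac{\mathcal I}{4R^2}\Bigr).$$

Take $R=\lfloor(\mathcal I/\ell)^{1/3}\rfloor+1$. The argument of the exponential is then at most $\frac54\mathcal I^{1/3}\ell^{2/3}+\ell$. Since $2\log2>5/4$, the claim follows. ■

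For least squares isotonic regression, a bound of order $n^{1/3}$ on the expected number of pieces is due to Meyer and Woodroofe (2000). Division into nearly homogeneous cells is a familiar device in that setting. Theorem 2 obtains the same exponent for objectives that may couple all observations.

### 4.2 Estimating the Transformation

Up to location and scale, $\hat z_i$ is the program's estimate of $g(Y_i)$. Theorem 2 says that this estimate is a straight line plus a step function with few steps.

**Corollary 1 (Rate)** *Let the data be i.i.d. from a transformation model whose noise density $f$ has an absolutely continuous square root and finite Fisher information. On a compact interval $T$ of positive length, let $g$ be twice continuously differentiable with $g'>0$ and $g''\ne0$, and let the density of $Y$ be bounded away from zero. Then there is $c>0$ such that, for any list of at most $\exp(n^{1/3})$ objectives, with high probability each solution satisfies*

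$$\inf_{\lambda,\mu\in\mathbb R}\ \frac1n\sum_{i:\,Y_i\in T}|\lambda\hat z_i+\mu-g(Y_i)|\ \ge\ c\,n^{-1/3}\log^{-2/3}n.$$

**Proof** Here $p_i(y)=g'(y)f(g(y)-u(X_i))$, so $\mathcal I=O(n)$ uniformly in the covariates. With high probability there are at most $N_0$ jumps in $T$, for a deterministic integer $N_0$ of order $n^{1/3}\log^{2/3}n$. Divide $T$ into $8N_0$ equal cells. By Chernoff's bound, with high probability each third of each cell contains at least $c_1n/N_0$ outcomes.

Since $g'$ is strictly monotone, there is $c_2>0$ such that every $\lambda$ satisfies $|g'-\lambda|\ge c_2$ on the first or on the last quarter of $T$. At least $N_0$ cells of that quarter contain no jump.

On such a cell $\hat z_i-Y_i$ is constant. The signed errors at any point of its first third and any point of its last third thus differ by at least $c_3/N_0$. In one of these two thirds, all absolute errors are then at least $c_3/(2N_0)$. Summing over the cells gives the lower bound $c_1c_3/(2N_0)$. ■

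For linear utilities and under regularity conditions, other estimators recover $g$ at the rate $n^{-1/2}$ (Horowitz, 1996; Chen, 2002). No choice of kernel, convex penalty or convex loss in (1) reaches that rate.

### 4.3 The Exponent Is Optimal

Let $F_0$ be the standard normal distribution function and $e_i$ the $i$th unit vector of $\mathbb R^n$.

**Proposition 1** *Let $x_i,\xi_i$ be independent standard normal variables, let $Y_i=F_0((x_i+\xi_i)/\sqrt2)$, and let $X_i=(x_i,e_i)$. There are a compact interval $T\subset(0,1)$ and $c>0$ such that, with high probability, the realizable MINLIP with linear kernel has at least $c(n/\log n)^{1/3}$ jumps in $T$.*

The proof is in Appendix B. As in Corollary 1, this model has $\mathcal I=O(n)$. So (7) is sharp up to a factor of order $\log n$, already for objective (2).

## 5. When the Fitted Transformation Is Linear

For the specific objectives (2) and (3), there are natural settings in which the jumps vanish altogether.

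### 5.1 The Agnostic Case

Let $F(t\mid X)$ be the conditional distribution function of $Y$, and $m(X)$ a conditional median. The Bayes error for predicting whether $Y>t$ is

$$e(t)=E\min\{F(t\mid X),\,1-F(t\mid X)\}.$$

**Theorem 3 (Linear Pieces)** *Let the data be i.i.d., with $Y\in[0,1]$ and $F(\cdot\mid X)$ almost surely continuous. Use objective (3) with deterministic constants $\gamma_n>0$ and a measurable feature map into the unit ball of a separable Hilbert space.*

1. *If $\gamma_n$ is bounded, there is $c>0$ such that, with high probability, at least $cn$ consecutive constraints are tight. The feature map may vary with $n$.*
2. *Let the median be almost surely unique and the feature map be fixed, with the functions $w^T\varphi$ dense in $L^1(P_X)$. If $\gamma_n\to0$ and $n\gamma_n\to\infty$, then*
$$\max_i\Bigl|\frac{\alpha_i}{n\gamma_n}-e(Y_{(i)})\Bigr|\to0\quad\text{in probability.}$$
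*In particular, a compact interval on which $e>0$ contains no jump, with high probability.*

The proof is in Appendix A. Item 2 covers the RBF kernel. If the noise has a positive density on $\mathbb R$ and $h$ is continuous, then $e>0$ on the whole range of $h$. The fit is then exactly linear through the outcomes in any fixed compact part of that range, whatever the shape of $h$.

### 5.2 The Realizable Case

Irrelevant covariates can have the same effect as noise. Let $X\sim\mathcal N(0,I_d)$, let $Z=w_0^TX$ with $\|w_0\|=1$, and let $Y=h(Z)$. Define

$$\rho=E[Zh(Z)],\qquad H(t)=\operatorname{Cov}\bigl(h(Z),1\{Z>t\}\bigr),\qquad\kappa^*=\rho\,\sup_t\frac{F_0'(t)}{H(t)}.$$

Let $w_{LS}$ be the shortest vector for which $w^TX_i+b=Y_i$ holds for all $i$ and some intercept $b$.

**Theorem 4 (Sharp Threshold)** *Let $h$ be strictly increasing, Lipschitz and not affine, and let $d/n\to\kappa\in(1,\infty)$. The probability that the realizable linear MINLIP returns exactly $w_{LS}$ tends to one if $\kappa>\kappa^*$, and to zero if $\kappa<\kappa^*$.*

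The proof is in Appendix B. The threshold may be infinite. If $0<l_0\le h'\le l_1$ almost everywhere, then $H\ge l_0F_0'$ and $\rho\le l_1$, so $\kappa^*\le l_1/l_0$. For such $h$, proliferation occurs at a dimension linear in $n$, without the logarithmic factor found for the SVM.

## 6. Conclusions

With smooth noise, all but roughly $n^{1/3}$ of the MINLIP constraints in a fixed interval are needed, and no outcome-independent convex objective avoids this. The same bound limits how accurately the program can fit a curved transformation. In the settings of Section 5 the fit is exactly linear on part or all of the sample.

These results concern the transformation fitted inside the program. They do not bound the concordance of the utility, or the accuracy of a transformation refitted in a second stage. Censored outcomes, and the logarithmic gap between Theorem 2 and Proposition 1, remain open.

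## Appendix A. The Agnostic Case

This appendix proves Theorem 3. Write $E_n$ for the sample mean and $\gamma=\gamma_n$. Let $\mathcal M_B$ consist of the functions $h_0(w^T\varphi)$ with $\|w\|\le B$ and $h_0:\mathbb R\to[0,1]$ nondecreasing and 1-Lipschitz.

For an integer $q\ge1$, such an $h_0$ is within $1/q$ of

$$\sum_{r=1}^q\min\{(z-t_r)_+,1/q\},\qquad t_r=\inf\{z:h_0(z)\ge r/q\}-1/q.$$

Indeed, the $r$th term equals $1/q$ where $h_0\ge r/q$, and vanishes where $h_0\le(r-1)/q$. For arguments in $[-B,B]$ we may clip $t_r$ to $[-B-1,B]$.

By the contraction inequality, each term ranges over a class of Rademacher complexity at most $(2B+1)/\sqrt n$. Symmetrization, contraction and McDiarmid's inequality then give, both for $V=Y$ and for $V=m(X)$,

$$\sup_{f\in\mathcal M_B}\bigl|(E_n-E)|V-f(X)|\bigr|\le\frac2q+\frac{2q(2B+1)}{\sqrt n}+o_P(1).\tag{10}$$

The function $\hat m=\hat h(\hat w^T\varphi)$ belongs to $\mathcal M_{\|\hat w\|}$ and satisfies $|Y_i-\hat m(X_i)|\le|\varepsilon_i|$.

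**Proof of item 1** Let $v$ be the optimal value, let $\gamma\le\Gamma$, and put $r_0=E|Y-m(X)|>0$. Choose $q$ large, and then $c<r_0/2$ small, so that with high probability (10) is below $r_0/2$ for $B=\sqrt{2c\Gamma n}$.

On that event, suppose $v<c\gamma n$. Then $\|\hat w\|\le B$, so $v\ge\gamma nE_n|Y-\hat m|\ge\gamma nr_0/2$. This contradiction shows that $v\ge c\gamma n$.

The gaps sum to at most one, so the optimality conditions give

$$\max_i\alpha_i\ge\sum_i\alpha_i(Y_{(i+1)}-Y_{(i)})=\beta^T\hat z=\|\hat w\|^2+\gamma\|\varepsilon\|_1\ge c\gamma n.$$

Consecutive multipliers differ by at most $\gamma$, and $\alpha_0=\alpha_n=0$. At least $cn$ consecutive multipliers are therefore positive. ■

**Proof of item 2** The feasible point $w=0$, $\varepsilon=Y$ shows that $\|\hat w\|^2\le2\gamma n=o(n)$. For $B=\sqrt{2\gamma n}$, the left side of (10) thus tends to zero in probability.

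For any fixed $w_1$, comparison with the feasible point $(w_1,Y-\mathbf\Phi w_1)$ gives

$$E_n|Y-\hat m|\le\frac{\|w_1\|^2}{2n\gamma}+E_n|Y-w_1^T\varphi|.$$

By density and (10), $E|Y-\hat m|\le E|Y-m|+o_P(1)$.

Given $X$, the excess absolute risk is convex in the prediction and vanishes only at $m(X)$. For each $\eta>0$ it is thus bounded below by a positive function of $X$ wherever $|\hat m-m|>\eta$. It follows that $E|\hat m-m|=o_P(1)$. By (10), also $E_n|\hat m-m|=o_P(1)$.

Since $P(Y=m(X))=0$, the residuals $Y_i-\hat m(X_i)$ and $Y_i-m(X_i)$ have the same nonzero sign for all but $o_P(n)$ indices. As $\hat h$ is monotone, $\varepsilon_i$ has that sign too. For these indices $\beta_i=\gamma\operatorname{sign}(Y_i-m(X_i))$, and for the others $|\beta_i|\le\gamma$. By the Glivenko–Cantelli theorem, uniformly in $t$ and in probability,

$$\frac1{n\gamma}\sum_i\beta_i1\{Y_i>t\}\to E\bigl[\operatorname{sign}(Y-m(X))1\{Y>t\}\bigr].$$

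Given $X$, the last expectation equals $1-F(t\mid X)$ if $t\ge m(X)$, and $F(t\mid X)$ otherwise. The limit is therefore $e(t)$. The claims follow from (4) and the continuity of $e$. ■

## Appendix B. Gaussian Covariates

The proofs of Theorem 4 and Proposition 1 share a lemma on tail sums.

**Lemma 3** *Let $Z_i,G_i$ be independent standard normal variables, and let $r$ be Lipschitz with $E\,r(Z)=0$. Put $\psi(t)=E[r(Z)1\{Z>t\}]$. Suppose that*

$$b_i=r(Z_i)+\tau G_i+\zeta_i,\qquad\sum_ib_i=0,\qquad\tau=O_P(1),\qquad\max_i\frac{|\zeta_i|}{1+|Z_i|}=o_P(1).$$

*Then $n^{-1}\sum_ib_i1\{Z_i>t\}\to\psi(t)$ uniformly, in probability. If moreover $\psi>0$ and $\liminf_{|t|\to\infty}r(t)/t>0$, then with high probability all these tail sums are nonnegative.*

**Proof** The first claim is the uniform law of large numbers for half-lines.

For the second, let $G^*$ be the largest absolute average of the $G_i$ over a set of the form $\{i:Z_i>t\}$. By independence and the strong law, $G^*=O_P(1)$. There is $\eta>0$ such that, for each large $A$, with high probability $r(Z_i)+\zeta_i\ge\eta A$ whenever $Z_i>A$.

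The tail sums with $t\ge A$ are then nonnegative unless $|\tau|G^*>\eta A$. This event has arbitrarily small probability for large $A$. The case $t\le-A$ is symmetric, using $\sum_i b_i=0$. On $[-A,A]$ the limit $\psi$ is bounded away from zero. ■

**Proof of Theorem 4** Let $\tilde Y,\tilde Z$ be the centered sample vectors, and $\mathcal V$ the space of vectors with sum zero. The centered Gram matrix acts on $\mathcal V$ as $\tilde Z\tilde Z^T+\mathbf W$. Here $\mathbf W$ is a standard Wishart matrix on $\mathcal V$ with $d-1$ degrees of freedom, independent of the $Z_i$. Thus $w_{LS}=\sum_i\beta_iX_i$, where

$$\beta=\mathbf W^{-1}(\tilde Y-\hat c\tilde Z),\qquad\hat c=\tilde Z^T\beta.$$

The $X_i$ are almost surely linearly independent. By (4), MINLIP therefore returns $w_{LS}$ exactly when all tail sums of $\beta$ are nonnegative.

Let $\mathcal E=\operatorname{span}(\tilde Y,\tilde Z)$. As $h$ is not affine, the Gram matrix of these two vectors, divided by $n$, has a nonsingular limit. Put $\mathbf A=(d-n)\mathbf W^{-1}$. We use two standard facts.

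- The compression of $\mathbf W^{-1}$ to $\mathcal E$ is the inverse of a $2\times2$ standard Wishart matrix with $d-n+2$ degrees of freedom (Muirhead, 1982, Theorem 3.2.11). So the compression of $\mathbf A$ is $I+o_P(1)$.
- With high probability, $\lambda_{\min}(\mathbf W)\ge((\sqrt\kappa-1)^2-o(1))n$ (Davidson and Szarek, 2001, Theorem II.13). So $\|\mathbf A\|=O_P(1)$.

The equation $(d-n)\hat c=\tilde Z^T\mathbf A(\tilde Y-\hat c\tilde Z)$ now gives $\hat c\to c:=\rho/\kappa$ in probability. The component of $b=(d-n)\beta$ in $\mathcal E$ is therefore $(1+o_P(1))\tilde Y-(c+o_P(1))\tilde Z$.

The remaining component has norm $O_P(\sqrt n)$. Given the $Z_i$, it is spherically symmetric in $\mathcal V\cap\mathcal E^\perp$, by rotation invariance of $\mathbf W$. On an enlarged probability space it can be written as $\tau\Pi G$. Here $\Pi$ is the projection onto that subspace, $G$ is standard normal and independent of the $Z_i$, and $\tau=O_P(1)$. The vector $G-\Pi G$ is a combination of the constant vector, $\tilde Y$ and $\tilde Z$ with coefficients $o_P(1)$.

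Lemma 3 thus applies, with

$$r(t)=h(t)-EY-ct,\qquad\psi=H-cF_0'.$$

If $\kappa<\kappa^*$, then $\psi(t)<0$ for some $t$. With high probability a tail sum is negative.

If $\kappa>\kappa^*$, then $c<c^*:=\inf H/F_0'$, so $\psi>0$. Since $h$ is Lipschitz, as $t\to\infty$ we have

$$h(t)-EY+o(1)=\frac{H(t)}{1-F_0(t)}\ge\frac{c^*F_0'(t)}{1-F_0(t)}\ge c^*t.$$

The lower tail is symmetric. Hence $\liminf_{|t|\to\infty} r(t)/t\ge c^*-c>0$, and Lemma 3 completes the proof. ■

**Proof of Proposition 1** The variables $Z_i=(x_i+\xi_i)/\sqrt2$ and $G_i=(x_i-\xi_i)/\sqrt2$ are independent and standard normal. By (4), $\hat z=\theta x+\beta$ with $\theta=x^T\beta$ and $\sum_i\beta_i=0$. For the centered vector $\tilde x$ this gives

$$\theta(1+\|\tilde x\|^2)=\tilde x^T\hat z.$$

By Lemma 3 with $r(t)=t/\sqrt2$, all tail sums of $\tilde x$ are nonnegative with high probability. Since $\hat z-Y$ is nondecreasing in the outcome, summation by parts gives $\tilde x^T\hat z\ge\tilde x^TY$. As $\operatorname{Cov}(x_i,Y_i)=(8\pi)^{-1/2}$, we obtain $\theta\ge1/6$ with high probability.

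Put $\nu(t)=t/\sqrt2-F_0(t)/\theta$. Choose $A$ so that every secant of $F_0$ with right end at least $A$ has slope at most $1/30$. Then

$$\nu(t)-\nu(t')\ge\tfrac12(t-t')\ge F_0(t)-F_0(t')\qquad(t'<t,\ t\ge A).\tag{11}$$

Let $k=\lceil4n^{2/3}\log^{1/3}n\rceil$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a Gaussian union bound, the following hold with high probability:

- $Y_{(i+k)}-Y_{(i)}\ge k/(2n)$ for all $i$;
- every average of $k$ consecutive $G_{(i)}$ is at most $2\sqrt{(\log n)/k}$ in absolute value;
- each of $[A,A+1]$ and $[A+1,A+2]$ contains a fixed positive fraction of the $Z_i$.

Call a maximal sequence of consecutive observations without a jump a run. The multipliers vanish at both ends of a run. By (4), $\beta$ therefore has a nonnegative sum over any upper part of a run, and a nonpositive sum over any lower part. On a run we also have

$$-\beta_i/\theta=\nu(Z_i)+G_i/\sqrt2+\text{constant}.$$

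Suppose a run has at least $3k$ members and reaches $Z\ge A+1$. Its top $k$ members all have $Z_i\ge A$. By (11), the mean of $-\beta/\theta$ over them exceeds the mean over the bottom $k$ members by at least

$$\frac k{2n}-2\sqrt2\sqrt{\frac{\log n}k}>0.$$

This contradicts the signs just found. So every run meeting $T=F_0([A+1,A+2])$ has fewer than $3k$ members. The number of jumps in $T$ is then at least a constant times $n/k$. ■

## References

N. Ardeshir, C. Sanford, and D. Hsu. Support vector machines and linear regression coincide with very high-dimensional features. arXiv:2105.14084, 2021.

S. Chen. Rank estimation of transformation models. *Econometrica*, 70:1683–1697, 2002.

T. M. Cover. The number of linearly inducible orderings of points in $d$-space. *SIAM Journal on Applied Mathematics*, 15:434–439, 1967.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland, 2001.

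J. L. Horowitz. Semiparametric estimation of a regression model with an unknown transformation of the dependent variable. *Econometrica*, 64:103–137, 1996.

D. Hsu, V. Muthukumar, and J. Xu. On the proliferation of support vectors in high dimensions. In *AISTATS*, 2021.

Z. Kabluchko. An identity for the coefficients of characteristic polynomials of hyperplane arrangements. *Discrete & Computational Geometry*, 70, 2023.

C. Kaushik, A. D. McRae, M. A. Davenport, and V. Muthukumar. New equivalences between interpolation and SVMs: kernels and structured features. arXiv:2305.02304, 2023.

M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 28:1083–1104, 2000.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

V. Muthukumar, A. Narang, V. Subramanian, M. Belkin, D. Hsu, and A. Sahai. Classification vs regression in overparameterized regimes: does the loss function matter? *Journal of Machine Learning Research*, 22, 2021.

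R. Samei, P. Semukhin, B. Yang, and S. Zilles. Algebraic methods proving Sauer's bound for teaching complexity. *Theoretical Computer Science*, 558:35–50, 2014.

E. Sparre Andersen. On the fluctuations of sums of random variables II. *Mathematica Scandinavica*, 2:195–223, 1954.

I. Steinwart. Sparseness of support vector machines. *Journal of Machine Learning Research*, 4:1071–1105, 2003.

V. Van Belle, K. Pelckmans, J. A. K. Suykens, and S. Van Huffel. Learning transformation models for ranking and survival analysis. *Journal of Machine Learning Research*, 12:819–862, 2011.

A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications*, 21:255–270, 1987.

K. Wang, V. Muthukumar, and C. Thrampoulidis. Benign overfitting in multiclass classification: all roads lead to interpolation. arXiv:2106.10865, 2021.
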